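# How many iterations a minimal residual step can save or lose in the Lanczos trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimal residual trust-region method (MRTR) of Zhang and Feng keeps the multiplier of the generalized Lanczos trust-region method (GLTR) and replaces its iterate by the Krylov vector of least residual. We determine how much this can change the number of iterations needed to pass a relative residual test. We assume exact arithmetic and the easy case with a positive optimal multiplier, and $\kappa$ bounds the condition number of the optimally shifted Hessian. As $\kappa\to\infty$, the largest saving over all problems and tolerances is $\frac{\sqrt\kappa}{8}(\ln\frac\kappa4+\pi)$ plus a term of exact order $\ln^2\kappa$. For each $\kappa$ and all sufficiently small tolerances, we find the largest saving to within one iteration. When the iterate is rescaled to the boundary, as in the published experiments, MRTR can also be slower than GLTR. The largest loss is $\frac{\sqrt\kappa}{4}(\ln\kappa+2\ln\ln\kappa)+O(\sqrt\kappa)$, asymptotically twice the largest saving.

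**Keywords:** trust-region subproblem; GLTR method; minimal residual method; iteration number; lower bound

## 1. Introduction

We consider the *trust-region subproblem* (TRS)

$$\min_{\|\boldsymbol x\|\le\Delta}\Big\{f(\boldsymbol x)=\tfrac12\boldsymbol x^TA\boldsymbol x+\boldsymbol x^T\boldsymbol g\Big\},\tag{1.1}$$

with symmetric $A\in\mathbb R^{n\times n}$, $\boldsymbol g\ne\boldsymbol 0$ and $\Delta>0$. It supplies the step in trust-region algorithms [2], and the GLTR method [3] is a standard solver when $n$ is large.

Zhang and Feng [1] recently proposed the MRTR method, which minimizes the residual over the Krylov subspace with the GLTR multiplier held fixed. They prove that this strictly lowers the residual until the Lanczos process terminates. Their implementation also rescales the iterate to the boundary, and it stops before GLTR in all their tests. This leaves two questions: how large can the saving be, and does the rescaled method always retain it?

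Convergence bounds for GLTR are given in [4–8], with worst-case lower bounds in [5]. They do not compare the stopping times of two methods on the same problem. For a fixed linear system, Galerkin and minimal residuals are linked by the identities of Brown [9] and of Cullum and Greenbaum [10]. Chen and Meurant [11] deduced that the best Galerkin residual up to step $k$ is within the sharp factor $\sqrt{k+1}$ of the minimal one. In the TRS, however, the shift changes at every step, and rescaling has no counterpart for linear systems.

We answer both questions in exact arithmetic, in the easy case with optimal multiplier $\lambda_{\rm opt}>0$. Let $\kappa$ bound the condition number of $A+\lambda_{\rm opt}I$.

- **Saving.** For all sufficiently small tolerances, the largest saving is $\Gamma(\kappa)$ or $\Gamma(\kappa)+1$, with or without rescaling. Here $\Gamma(\kappa)=\frac{\sqrt\kappa}{8}(\ln\frac\kappa4+\pi)+O(1)$ is the explicit integer (3.8). Over all tolerances and for large $\kappa$, the largest saving of unscaled MRTR exceeds $\Gamma(\kappa)$ by a term of exact order $\ln^2\kappa$.
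- **Other refinements.** No other choice of a boundary vector in the Krylov subspace and of a multiplier improves the leading term, provided the shifted projected matrix is positive definite.
- **Loss.** At the worst tolerance, the largest loss of rescaled MRTR against GLTR is $\frac{\sqrt\kappa}{4}(\ln\kappa+2\ln\ln\kappa)+O(\sqrt\kappa)$. It occurs on problems where GLTR stops after two steps.

The proofs use the Gauss–Radau recurrences of Meurant and Tichý [12, 13]. The idea of building a matrix from prescribed conjugate gradient (CG) residuals goes back to Hestenes and Stiefel [14]; see also Meurant [15].

Section 2 recalls the methods. Section 3 proves the upper bounds, and Section 4 constructs problems that match them. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\boldsymbol x\|_H^2=\boldsymbol x^TH\boldsymbol x$, and $\boldsymbol e_i$ is the $i$-th coordinate vector. The constant $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

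## 2. Preliminaries

### 2.1. The GLTR and MRTR methods

For $\kappa>1$, let $\mathcal P(\kappa)$ be the set of problems (1.1), of any dimension, for which $\lambda_{\rm opt}>0$ and $H=A+\lambda_{\rm opt}I$ is positive definite with condition number at most $\kappa$. Then $\boldsymbol x_{\rm opt}=-H^{-1}\boldsymbol g$ and $\|\boldsymbol x_{\rm opt}\|=\Delta$ [2]. Scaling $A$ and $\boldsymbol g$ by a common positive factor changes no iterate, so we assume that the spectrum of $H$ lies in $[1,\kappa]$.

The Lanczos process gives an orthonormal basis $Q_k$ of $\mathcal K_k=\mathrm{span}\{\boldsymbol g,\dots,A^{k-1}\boldsymbol g\}$ and a tridiagonal $T_k$ with

$$AQ_k=Q_kT_k+\beta_k\boldsymbol q_{k+1}\boldsymbol e_k^T,\qquad \boldsymbol g=\beta_0\boldsymbol q_1 .$$

It terminates at the first index $\nu$ with $\beta_\nu=0$. The GLTR iterate $\boldsymbol x_k=Q_k\boldsymbol y_k$ minimizes $f$ over the feasible part of $\mathcal K_k$. Its multiplier $\lambda_k$ satisfies [3, 4, 16]

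$$(T_k+\lambda_kI)\boldsymbol y_k=-\beta_0\boldsymbol e_1,\quad T_k+\lambda_kI\succ0,\quad \lambda_k(\Delta-\|\boldsymbol y_k\|)=0,$$

and $0\le\lambda_1\le\dots\le\lambda_\nu=\lambda_{\rm opt}$.

If $\lambda_k>0$, the MRTR iterate and its rescaled version [1, Sections 3 and 4] are

$$\widetilde{\boldsymbol x}_k=\arg\min_{\boldsymbol x\in\mathcal K_k}\|(A+\lambda_kI)\boldsymbol x+\boldsymbol g\|,\qquad \widehat{\boldsymbol x}_k=\Delta\,\widetilde{\boldsymbol x}_k/\|\widetilde{\boldsymbol x}_k\| .$$

If $\lambda_k=0$ (the CG phase), both are taken to be $\boldsymbol x_k$. All three equal $\boldsymbol x_{\rm opt}$ at $k=\nu$.

Fix $0<tol<1$ and put $\varepsilon=tol\,\|\boldsymbol g\|$. Let $k_{\rm G}$, $k_{\rm M}$ and $k_{\rm R}$ be the first $k\ge1$ at which

$$\|(A+\lambda_kI)\boldsymbol x+\boldsymbol g\|\le\varepsilon$$

holds for $\boldsymbol x=\boldsymbol x_k$, $\widetilde{\boldsymbol x}_k$ and $\widehat{\boldsymbol x}_k$, respectively. We apply the test at every step, including the one where the boundary is first met. The code in [1] requires both $\widetilde{\boldsymbol x}_k$ and $\widehat{\boldsymbol x}_k$ to pass. By the minimality of $\widetilde{\boldsymbol x}_k$, this is the same as testing $\widehat{\boldsymbol x}_k$.

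### 2.2. The shifted linear system

Let $B_k=T_k+\lambda_{\rm opt}I$, with eigenvalues $\theta_1\le\dots\le\theta_k$ in $[1,\kappa]$. Put $\delta_k=\lambda_{\rm opt}-\lambda_k\in[0,\theta_1)$. For $t<\theta_1$, define $\boldsymbol y_k(t)=-\beta_0(B_k-tI)^{-1}\boldsymbol e_1$ and

$$c_k(t)=\|(H-tI)Q_k\boldsymbol y_k(t)+\boldsymbol g\|,\qquad m_k(t)=\min_{\boldsymbol x\in\mathcal K_k}\|(H-tI)\boldsymbol x+\boldsymbol g\|,$$

with $c_0(t)=m_0(t)=\|\boldsymbol g\|$. For $k<\nu$ we have the standard formulas [9–11]

$$c_k(t)=\beta_k|\boldsymbol e_k^T\boldsymbol y_k(t)|=\frac{\beta_0\cdots\beta_k}{\det(B_k-tI)},\qquad \frac1{m_k(t)^2}=\sum_{j=0}^k\frac1{c_j(t)^2}.\tag{2.1}$$

Both functions are nondecreasing in $t$. The GLTR residual norm is $c_k(\delta_k)$, and the MRTR residual norm is $m_k(\delta_k)$ when $\lambda_k>0$. Write $c_k=c_k(0)$ and $m_k=m_k(0)$, with $m_k=0$ for $k\ge\nu$. Then

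$$k_*:=\min\{k:m_k\le\varepsilon\}\le k_{\rm M}\le\min\{k_{\rm G},k_{\rm R}\}.\tag{2.2}$$

Set

$$\sigma_k=\operatorname{tr}B_k^{-1},\qquad M_k=\boldsymbol y_k(0)^TB_k^{-1}\boldsymbol y_k(0),\qquad E_k=\|\boldsymbol x_{\rm opt}-Q_k\boldsymbol y_k(0)\|_H^2 .$$

The spectral bounds and the optimality of CG in the $H$-norm give

$$E_k\le m_k^2,\qquad \|\boldsymbol g\|^2/\kappa^3\le M_k\le\|\boldsymbol y_k(0)\|^2\le\Delta^2,\qquad \Delta\le\|\boldsymbol g\|\le\kappa\Delta.\tag{2.3}$$

The pivots of $B_\nu-tI$ satisfy $d_{j+1}(t)=(B_\nu)_{j+1,j+1}-t-\beta_j^2/d_j(t)$. Put $d_j=d_j(0)\in(0,\kappa]$ and $\tau_j=c_j^2/c_{j-1}^2$. Then

$$(B_\nu)_{11}=d_1,\qquad (B_\nu)_{j+1,j+1}=d_{j+1}+\tau_jd_j,\qquad \beta_j=\sqrt{\tau_j}\,d_j,\tag{2.4}$$

$$E_k=\sum_{j=k}^{\nu-1}\frac{c_j^2}{d_{j+1}},\qquad \sigma_k=\sum_{j=0}^{k-1}\frac{w_j}{d_{j+1}},\qquad w_0=1,\quad w_j=1+\tau_jw_{j-1}.\tag{2.5}$$

The first sum is from [14]. The second follows by differentiating $\ln\det(B_k-tI)=\sum_{j\le k}\ln d_j(t)$, since $w_j=-d_{j+1}'(0)$. In particular, $\sigma_k$ increases with $k$.

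We use the constants

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \omega=\ln\frac1\rho,\qquad h=\frac{2\sqrt\kappa}{\kappa-1},\qquad \varphi=\arctan h,\qquad \chi=1-\rho^2=2\rho h .$$

They satisfy $2/\sqrt\kappa\le\omega\le2/(\sqrt\kappa-1)$ and $1/\sqrt\kappa\le\chi\le4/(\sqrt\kappa+1)$. As $\kappa\to\infty$, both $\omega$ and $\varphi$ equal $\frac2{\sqrt\kappa}(1+O(1/\kappa))$.

Finally, we need two classical polynomials with value $1$ at the origin. The shifted Chebyshev polynomial of degree $i$ is bounded by $2\rho^i$ on $[1,\kappa]$, so

$$m_{k+i}\le2\rho^im_k.\tag{2.6}$$

The second has degree $b=\lceil(\sqrt\kappa-1)/2\rceil$ (cf. [17]):

$$P(\theta)=\frac{\sin\big((2b+1)\arcsin\sqrt{\theta/\kappa}\big)}{(2b+1)\sqrt{\theta/\kappa}},\qquad \sqrt\theta\,|P(\theta)|\le1\ \text{ on }[0,\kappa].\tag{2.7}$$

## 3. Bounds on the difference in iteration numbers

### 3.1. Three lemmas

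The first lemma measures the effect of the inexact multiplier. Its upper bound on $\delta_k$ is of the same type as those in [8], where $M_k$ also appears. For $1\le k<\nu$, put

$$\xi_k=\frac{m_k}{\|\boldsymbol g\|},\qquad \eta_k=\frac{m_k^2}{M_k},\qquad L_k=\ln\frac{\kappa^3}{\eta_k},\qquad \psi(L)=\kappa^3e^{-L}L(2L+1).$$

The function $\psi$ decreases for $L\ge2$. By (2.3),

$$\ln(1/\xi_k^2)\le L_k\le\ln(\kappa^3/\xi_k^2).\tag{3.1}$$

**Lemma 3.1.** *Let $1\le k<\nu$.*

(a) *We have $\sigma_k\le L_k$ and $\delta_k\le(\sigma_k+\frac12)\eta_k$. If $\lambda_k>0$, then $\delta_k\ge\min\{\frac12,\ \sigma_kE_k/(3M_k)\}$.*

(b) *If $L_k\ge L\ge2$ and $\psi(L)\le1$, then $\delta_k\le\frac12$, $c_k(\delta_k)\le e^{\psi(L)}c_k$ and $m_k(\delta_k)\le e^{\psi(L)}m_k$.*

(c) *If $\kappa\ge25$ and $k\ge2\sqrt\kappa$, then $\eta_k\le C_0\rho^{2k}$, where $C_0=4e^{10}$.*

*Proof.* By (2.1), $c_k(t)/c_k=\prod_i(1-t/\theta_i)^{-1}$. Hence

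$$c_k(t)\ge e^{t\sigma_k}c_k\quad(0\le t<\theta_1),\qquad c_k(t)\le e^{2t\sigma_k}c_k\quad(0\le t\le\tfrac12).\tag{3.2}$$

(a) Since $\beta_k\le\kappa/2$ and $\|\boldsymbol y_k(\frac12)\|^2\le4\|\boldsymbol y_k(0)\|^2\le4\kappa M_k$, we get $m_k^2e^{\sigma_k}\le c_k(\frac12)^2\le\kappa^3M_k$. Thus $\sigma_k\le L_k$.

Let $\boldsymbol x=Q_k\boldsymbol y_k(0)$ and $\boldsymbol s=\boldsymbol x_{\rm opt}-\boldsymbol x$. The CG residual polynomial is $\prod_i(1-\theta/\theta_i)=1-\sigma_k\theta+\cdots$. Therefore $\boldsymbol x=\sigma_kH\boldsymbol x_{\rm opt}+H\boldsymbol v$ for some $\boldsymbol v\in\mathcal K_k$. As $H\boldsymbol s\perp\mathcal K_k$, it follows that $\boldsymbol x^T\boldsymbol s=\sigma_kE_k$. Using $\|\boldsymbol s\|^2\le E_k$, we obtain

$$2\sigma_kE_k\le\Delta^2-\|\boldsymbol y_k(0)\|^2\le(2\sigma_k+1)E_k.\tag{3.3}$$

Now $(1-u)^{-2}-1$ is at least $2u$ on $[0,1)$ and at most $6u$ on $[0,\frac12]$. Expanding in eigenvectors of $B_k$ shows that $\|\boldsymbol y_k(\delta_k)\|^2-\|\boldsymbol y_k(0)\|^2$ is at least $2\delta_kM_k$, and at most $6\delta_kM_k$ if $\delta_k\le\frac12$. Also $\|\boldsymbol y_k(\delta_k)\|\le\Delta$, with equality if $\lambda_k>0$. Both bounds on $\delta_k$ now follow from (3.3).

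(b) By (a), $\delta_k\le\psi(L_k)/(2L_k)\le\frac12$, and $2\delta_k\sigma_j\le\psi(L_k)\le\psi(L)$ for every $j\le k$. Apply (3.2) at each such index and use (2.1).

(c) We have $3b+1\le2\sqrt\kappa\le k$. Let $R$ be $P^3$ times the shifted Chebyshev polynomial of degree $k-1-3b$. Since $\deg R<k$,

$$m_k^2\le\|R(H)\boldsymbol g\|^2=\beta_0^2\|R(B_k)\boldsymbol e_1\|^2\le M_k\max_{[1,\kappa]}\theta^3R(\theta)^2\le4\rho^{2(k-1-3b)}M_k .$$

Finally, $2\omega(3b+1)\le4\omega\sqrt\kappa\le10$. □

The second lemma describes the rescaled residual $\widehat r_k=\|(A+\lambda_kI)\widehat{\boldsymbol x}_k+\boldsymbol g\|$.

**Lemma 3.2.** *Let $1\le k<\nu$ and $\lambda_k>0$. If $\widehat r_k\le\|\boldsymbol g\|/2$, then*

$$\widehat r_k\ge\frac{\|\boldsymbol g\|\,m_k^2\sigma_k^2}{4\Delta^2}.\tag{3.4}$$

*If $L_k\ge L\ge2$ and $\psi(L)\le\frac1{32}$, then*

$$\widehat r_k\le e^{\psi(L)}m_k+32\|\boldsymbol g\|\min\Big\{\frac{\psi(L)}2,\ \kappa^2\xi_k^2\ln^2\frac{\kappa^3}{\xi_k^2}\Big\}.\tag{3.5}$$

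*Proof.* Write $G=T_k+\lambda_kI$, $\widetilde m=m_k(\delta_k)$, $r=\beta_k\boldsymbol e_k^T\boldsymbol y_k$ and $\boldsymbol v=\beta_kG^{-1}\boldsymbol e_k$. The squared residual of $Q_k(\boldsymbol y_k-G^{-1}\boldsymbol z)$ is $\|\boldsymbol z\|^2+(r-\boldsymbol v^T\boldsymbol z)^2$. Its minimum is $\widetilde m^2=r^2/(1+\|\boldsymbol v\|^2)$, attained at $\boldsymbol z=r\boldsymbol v/(1+\|\boldsymbol v\|^2)$; this is the formula [1, (3.5)]. In particular, $\|G^{-1}\boldsymbol z\|^2\le\widetilde m^2\operatorname{tr}G^{-2}$.

The function $\boldsymbol e_k^T(G-tI)^{-1}\boldsymbol e_1$ is a nonzero multiple of $1/\det(G-tI)$. Differentiating it twice at $t=0$ gives

$$2\boldsymbol y_k^TG^{-1}\boldsymbol z=2\widetilde m^2\,\frac{\boldsymbol e_k^TG^{-3}\boldsymbol e_1}{\boldsymbol e_k^TG^{-1}\boldsymbol e_1}=\widetilde m^2\big[(\operatorname{tr}G^{-1})^2+\operatorname{tr}G^{-2}\big].$$

Put $u=(\widetilde m\operatorname{tr}G^{-1}/\Delta)^2$ and $\gamma=\Delta/\|\widetilde{\boldsymbol x}_k\|$. Here $\widetilde{\boldsymbol x}_k\neq\boldsymbol 0$, because $\widetilde m<\|\boldsymbol g\|$ by (2.1). Expanding $\|\boldsymbol y_k-G^{-1}\boldsymbol z\|^2$ gives $1-2u\le\gamma^{-2}\le1-u$. Hence $\gamma-1\ge u/2$, and $\gamma-1\le2u$ if $u\le\frac14$.

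The least squares residual is orthogonal to $(A+\lambda_kI)\widetilde{\boldsymbol x}_k$, so

$$\widehat r_k^{\,2}=\widetilde m^2+(\gamma-1)^2(\|\boldsymbol g\|^2-\widetilde m^2).$$

Since $u\ge m_k^2\sigma_k^2/\Delta^2$, this proves (3.4).

Under the second hypothesis, Lemma 3.1(b) gives $\widetilde m\le e^{\psi(L)}m_k\le2m_k$ and $\operatorname{tr}G^{-1}\le2\sigma_k$. Thus $u\le16m_k^2\sigma_k^2/\Delta^2$. By (2.3), (3.1) and $\sigma_k\le L_k$, the quantity $m_k^2\sigma_k^2/\Delta^2$ is at most the minimum in (3.5). Hence $u\le\frac14$, and (3.5) follows. □

The third lemma concerns only CG. It combines the Gauss–Radau recurrences [12, 13] at the two ends of the spectrum. For $z\ge0$ and $v>0$, define

$$\Phi(z,v)=\frac{z-hv}{1+hz/v}.$$

**Lemma 3.3.** (a) *For each problem in $\mathcal P(\kappa)$ there are numbers $Z_0,\dots,Z_{\nu-1}$ with $0\le Z_j\le m_j^2/h$ and $Z_j\le\Phi(Z_{j-1},c_j^2)$ for $j\ge1$.*

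(b) *Let $n\ge2$ and $c_0,\dots,c_{n-1}>0$. Suppose that $Z_0=c_0^2/h$ and $Z_j=\Phi(Z_{j-1},c_j^2)$, $1\le j<n$, are all positive. Then there are $d_1,\dots,d_n>0$ such that the tridiagonal matrix with entries (2.4) has its spectrum in $(1,\kappa)$. If $c_1\le c_0$, they can be chosen with $d_1\ge\kappa/4$.*

*Proof.* (a) By strict interlacing, $d_j(1)>0>d_j(\kappa)$ for $j<\nu$, and the weak inequalities hold for $j=\nu$. For $0\le j<\nu$, set

$$X_j=\frac{c_j^2}{d_{j+1}-d_{j+1}(1)},\qquad W_j=\frac{c_j^2}{d_{j+1}},\qquad Y_j=\frac{c_j^2}{d_{j+1}-d_{j+1}(\kappa)}.$$

Then $0<Y_j\le W_j\le X_j$, strictly for $j<\nu-1$. Also $X_0=c_0^2$ and $Y_0=c_0^2/\kappa$.

For $j\ge1$, write $v=c_j^2$, $p=X_{j-1}-W_{j-1}$ and $q=W_{j-1}-Y_{j-1}$. The pivot recurrence becomes

$$\frac1{X_j}=\frac1v+\frac1p,\qquad \frac1{Y_j}=\frac\kappa v-\frac1q.\tag{3.6}$$

In particular, $q>v/\kappa$. By the Cauchy–Schwarz inequality,

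$$X_j-Y_j=v-\frac v\kappa-\frac{v^2}{p+v}-\frac{(v/\kappa)^2}{q-v/\kappa}\le v-\frac v\kappa-\frac{(v+v/\kappa)^2}{p+q+v-v/\kappa},$$

with equality when $p+v=\kappa q-v$. For $Z_j=\frac{\sqrt\kappa}2(X_j-Y_j)$, this reads $Z_j\le\Phi(Z_{j-1},v)$. Moreover, $Z_0=c_0^2/h$, and $1/Z_j\ge1/Z_{j-1}+h/c_j^2$ whenever $Z_j>0$. So $Z_j\le m_j^2/h$ by (2.1).

(b) Start from $X_0=c_0^2$ and $Y_0=c_0^2/\kappa$. At step $j$, put $S=X_{j-1}-Y_{j-1}$ and $v=c_j^2$, and choose

$$q=\frac{S+2v}{\kappa+1},\qquad p=S-q,\qquad W_{j-1}=Y_{j-1}+q.$$

Inductively, $S=2Z_{j-1}/\sqrt\kappa$. The condition $Z_j>0$ means $(\kappa-1)S>4v$, so $p>0$. Also $\kappa q-v=p+v$. Thus (3.6) defines positive $X_j,Y_j$ with $X_j-Y_j=2Z_j/\sqrt\kappa$.

Finish with any $W_{n-1}\in(Y_{n-1},X_{n-1})$, and set $d_{j+1}=c_j^2/W_j$. By (3.6), the pivots at the shifts $1$ and $\kappa$ are $d_{j+1}-c_j^2/X_j>0$ and $d_{j+1}-c_j^2/Y_j<0$. This locates the spectrum. If $c_1\le c_0$, then $W_0\le4c_0^2/\kappa$, so $d_1\ge\kappa/4$. □

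### 3.2. Main results

Differentiation shows that, for $z>0$, the function $v\mapsto\Phi(z,v)$ increases up to $v=\rho z$ and decreases afterwards. Its maximum is $\rho^2z$. Therefore

$$F(z):=\max_{v\ge1}\Phi(z,v)=\Phi(z,\max\{1,\rho z\})=\begin{cases}\rho^2z,&z\ge1/\rho,\\ \tan(\arctan z-\varphi),&0<z\le1/\rho.\end{cases}$$

The function $F$ is increasing, and $F(z)>0$ exactly when $z>h$.

Let $N(z)$ be the number of applications of $F$ needed to reach a nonpositive value from $z$. If $\ell(z)$ is the least integer $\ell\ge0$ with $\rho^{2\ell+1}z\le1$, then

$$N(z)=\ell(z)+\Big\lceil\frac{\arctan(\rho^{2\ell(z)}z)}{\varphi}\Big\rceil .$$

The function $N$ is nondecreasing, and $N(z/\rho^2)\le N(z)+1$ because $F(z/\rho^2)\le z$. For $z\ge1$ we have $\rho^{2\ell(z)}z\in(\rho,1/\rho]$. Hence, for $\kappa\ge2$,

$$N(z)=\frac{\ln z}{2\omega}+\frac{\pi}{4\varphi}+O(1)\qquad(z\ge1).\tag{3.7}$$

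We define

$$\Gamma(\kappa)=N(1/h),\qquad\text{so that}\qquad\Gamma(\kappa)=\frac{\sqrt\kappa}8\Big(\ln\frac\kappa4+\pi\Big)+O(1)\quad(\kappa\to\infty).\tag{3.8}$$

By (2.2), the next theorem bounds both $k_{\rm G}-k_{\rm M}$ and $k_{\rm G}-k_{\rm R}$.

**Theorem 3.1.** *Consider a problem in $\mathcal P(\kappa)$.*

(i) *If $tol\le\frac14$ and $\kappa^{3/2}\,tol\,\ln(1/tol)\le\frac18$, then $k_{\rm G}-k_*\le\Gamma(\kappa)+1$.*

(ii) *If $\kappa\ge2$, then $k_{\rm G}-k_*\le\Gamma(\kappa)+C\ln^2\kappa$ for every $tol\in(0,1)$.*

*Proof.* Let $\ell=\ell(1/h)$ and $k=k_*+\ell$. Note that $\Gamma(\kappa)=\ell+N(\rho^{2\ell}/h)\ge\ell+1$, so we may assume $k_{\rm G}>k+1$.

Suppose that some $D>0$ satisfies

$$c_j(\delta_j)\le e^Dc_j\qquad(k<j<k_{\rm G}).\tag{3.9}$$

GLTR has not stopped at these steps, so $c_j>\varepsilon':=e^{-D}\varepsilon$. Put $z_j=Z_j/\varepsilon'^2$. Lemma 3.3(a) gives $0\le z_j\le\Phi(z_{j-1},v_j)$ with $v_j=c_j^2/\varepsilon'^2>1$. This implies $z_{j-1}>h$ and $z_j\le F(z_{j-1})$.

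By monotonicity, the first $k_{\rm G}-k-1$ iterates of $z_k$ under $F$ are positive. Thus $k_{\rm G}-k\le N(z_k)$. Moreover, $Z_k\le\rho^{2\ell}Z_{k_*}\le\rho^{2\ell}\varepsilon^2/h$. Hence

$$k_{\rm G}-k_*\le\ell+N(e^{2D}\rho^{2\ell}/h)\le\Gamma(\kappa)+\lceil D/\omega\rceil.\tag{3.10}$$

It remains to choose $D$.

(i) For $k<j<k_{\rm G}$, (2.6) gives $\xi_j^2\le4\rho^{2\ell+2}tol^2\le2\chi\,tol^2$. By (3.1),

$$L_j\ge L:=\ln\frac1{2\chi\,tol^2}\ge\ln8>2.$$

Since $1/\chi\le\sqrt\kappa\le tol^{-1/3}$, we also have $L\le\frac73\ln(1/tol)$. Therefore

$$\psi(L)\le5\chi\kappa^3tol^2L^2\le\frac{245}{576}\chi<\frac\chi2\le\min\{\omega,1\}.$$

By Lemma 3.1(b), (3.9) holds with $D=\omega$.

(ii) For large $\kappa$ we have $\ell\ge2\sqrt\kappa$. Lemma 3.1(c) then gives $\eta_j\le C_0\rho^{2\ell+2}\le C_0h$ for $k<j<k_{\rm G}$. Take $L=\ln(\kappa^3/(C_0h))$. By Lemma 3.1(b), (3.9) holds with $D=\psi(L)=O(\kappa^{-1/2}\ln^2\kappa)$, and (3.10) gives the claim. Since $\mathcal P(\kappa)$ grows with $\kappa$, the remaining bounded range of $\kappa$ is covered by enlarging $C$. □

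**Remark 1.** In [1, Example 1(a)] with the constant gradient, replacing the Chebyshev nodes by their limiting density gives $\lambda_{\rm opt}^2-10^4\approx\lambda_{\rm opt}^{2/3}$. Thus $\kappa\approx1860$ and $\Gamma(\kappa)\approx50$, and the tolerance $10^{-8}$ satisfies the hypothesis of (i). The reported saving of $26$ iterations is about half of the most that is possible at this condition number, however much the tolerance is reduced.

The leading term cannot be improved by choosing the multiplier or the boundary vector differently.

**Corollary 3.1.** *Consider a problem in $\mathcal P(\kappa)$ with $\kappa\ge2$, and let $k\le\nu$. Suppose that $\boldsymbol x\in\mathcal K_k$ and $\lambda$ satisfy $\|\boldsymbol x\|=\Delta$, $T_k+\lambda I\succ0$ and $\|(A+\lambda I)\boldsymbol x+\boldsymbol g\|\le\varepsilon$. Then*

$$k_{\rm G}-k\le\tfrac18\sqrt\kappa\ln\kappa+C\sqrt\kappa .$$

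*Proof.* Let $t=\lambda_{\rm opt}-\lambda$. If $t\ge0$, then $m_k\le m_k(t)\le\varepsilon$.

If $t<0$, put $\boldsymbol s=\boldsymbol x-\boldsymbol x_{\rm opt}$. Then $\|H\boldsymbol s-t\boldsymbol x\|\le\varepsilon$ and $\boldsymbol x^T\boldsymbol s=\frac12\|\boldsymbol s\|^2$. So $\|\boldsymbol s\|_H^2\le\varepsilon\|\boldsymbol s\|\le\varepsilon\|\boldsymbol s\|_H$. By (2.7),

$$m_{k+b}\le\|P(H)(H\boldsymbol x+\boldsymbol g)\|\le\|\boldsymbol s\|_H\le\varepsilon.$$

In both cases $k_*\le k+b$, and Theorem 3.1(ii) applies. □

We turn to the loss caused by rescaling. It is governed by

$$\Lambda=\max\big\{1,\ \min\{1/tol,\ \kappa^2tol\}\big\}\in[1,\kappa].$$

**Theorem 3.2.** *For $\kappa\ge3$, every problem in $\mathcal P(\kappa)$ and every $tol\in(0,1)$,*

$$k_{\rm R}-k_{\rm G}\le\frac{\sqrt\kappa}4\big(\ln\Lambda+2\ln\ln\kappa\big)+C\sqrt\kappa .$$

*Proof.* As before, it suffices to treat large $\kappa$. Put

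$$K=2016\,C_0,\qquad a=\frac1{K\Lambda\ln^2\kappa},\qquad i=\Big\lceil\frac{\ln(1/a)}{2\omega}\Big\rceil,\qquad j=k_{\rm G}+i.$$

Since $1/(2\omega)\le\sqrt\kappa/4$, it is enough to prove $k_{\rm R}\le j$. This is clear if $j\ge\nu$ or $\lambda_{k_{\rm G}}=0$. So assume $j<\nu$ and $\lambda_j>0$.

We have $\rho^{2i}\le a$ and $i\ge2\sqrt\kappa$. By (2.6) and Lemma 3.1(c), $m_j\le2\sqrt a\,\varepsilon$ and $\eta_j\le C_0a$. For large $\kappa$, the number $L=\ln(\kappa^3/(C_0a))\le L_j$ lies in $[2,5\ln\kappa]$. Hence

$$\psi(L)\le63\,C_0\,a\ln^2\kappa=\frac1{32\Lambda}.$$

So (3.5) applies at step $j$, and its first term is at most $4\sqrt a\,\varepsilon\le\varepsilon/2$.

If $tol\ge1/\kappa$, then $\Lambda=1/tol$, and the second term is at most $16\|\boldsymbol g\|\psi(L)\le\varepsilon/2$.

If $tol<1/\kappa$, then $\xi_j\le\bar\xi:=2\sqrt a\,\Lambda/\kappa^2$. For large $\kappa$ we have $4\le\ln(\kappa^3/\bar\xi^2)\le8\ln\kappa$, so $\xi\ln^2(\kappa^3/\xi^2)$ increases on $(0,\bar\xi]$. The second term is then at most

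$$32\kappa^2m_j\,\bar\xi\cdot64\ln^2\kappa\le2^{13}\varepsilon/K\le\varepsilon/2 .$$

In either case $\widehat r_j\le\varepsilon$. □

## 4. Extremal examples

The bounds of Section 3 are matched as follows.

**Theorem 4.1.** (i) *For every $\kappa>1$ and every sufficiently small $tol$ (depending on $\kappa$), some problem in $\mathcal P(\kappa)$ has*

$$k_{\rm M}=k_{\rm R}=2,\qquad k_{\rm G}=\Gamma(\kappa)+2.$$

(ii) *For every sufficiently large $\kappa$, there are a problem in $\mathcal P(\kappa)$ and a tolerance in $[\frac12\kappa^{-3/2},\kappa^{-3/2}]$ with*

$$k_{\rm G}-k_{\rm M}\ge\Gamma(\kappa)+10^{-8}\ln^2\kappa .$$

(iii) *Whenever $\kappa$ and $tol$ make $\Lambda$ larger than a suitable absolute constant, some problem in $\mathcal P(\kappa)$ has*

$$k_{\rm G}=k_{\rm M}=2,\qquad k_{\rm R}\ge\frac{\sqrt\kappa-1}4\big(\ln\Lambda+2\ln\ln\Lambda-15\big).$$

Examples 1–3 prove the three parts. Each specifies positive numbers $c_0,\dots,c_{n-1}$ and $d_1,\dots,d_n$ for which the tridiagonal matrix $J$ with entries (2.4) has its spectrum in $(1,\kappa)$. We then take

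$$A=J-\kappa I,\qquad \boldsymbol g=c_0\boldsymbol e_1,\qquad \Delta=\|J^{-1}\boldsymbol g\|.\tag{4.1}$$

This problem has $\lambda_{\rm opt}=\kappa$, $H=J$ and $\nu=n$, and its CG residual norms are the prescribed $c_j$. Since $A$ is negative definite, $\lambda_k>0$ for all $k$.

**Example 1** (saving $\Gamma(\kappa)$ iterations). Write $\Gamma=\Gamma(\kappa)$ and $n=\Gamma+2$. Let $z_0=1/h$ and $z_i=F(z_{i-1})$, so that $z_i>0$ for $i<\Gamma$. For $0<\zeta<\frac14$, prescribe

$$c_0=\frac1{tol},\qquad c_1^2=\frac1{2\zeta},\qquad c_2^2=1+\zeta,\qquad c_{2+i}^2=(1+\zeta)\max\{1,\rho z_{i-1}\}\quad(1\le i<\Gamma).$$

In the recursion of Lemma 3.3(b), $Z_1\to1/(2\zeta h)$ as $tol\to0$. If we then let $\zeta\to0$, we get $Z_{2+i}\to z_i$ for $0\le i<\Gamma$. We can therefore fix $\zeta$ so that all $Z_j$ are positive for every sufficiently small $tol$. Lemma 3.3(b) and (4.1) give a problem with $\varepsilon=1$.

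Since $c_j(\delta_j)\ge c_j>1$ for $j<n$, we have $k_{\rm G}=\Gamma+2$. By (2.1), $m_1>1$ for small $tol$, while

$$m_2^{-2}>2\zeta+(1+\zeta)^{-1}>1+\zeta.$$

As $tol\to0$, the number $\xi_2$ has order $tol$, so $L_2\to\infty$ by (3.1). Then (3.5) gives $\widehat r_2\le m_2+o(1)<1$. Thus $k_{\rm M}=k_{\rm R}=2$, which proves (i). □

**Example 2** (the additional term $\ln^2\kappa$). Here the CG residual falls slightly below a given level, but the error in the multiplier keeps the GLTR residual above it. Let $\kappa$ be large, and put

$$D=10^{-7}\kappa^{-1/2}\ln^2\kappa,\qquad v=e^{-D},\qquad c_0=\kappa^{3/2},\qquad c_1=\rho.$$

The recursion of Lemma 3.3(b) gives $Z_1=(\rho^2/h)(1+O(\kappa^{-3}))$. For $j\ge2$, choose $c_j^2=\max\{v,\rho Z_{j-1}\}$, so that $Z_j/v=F(Z_{j-1}/v)$. Continue up to the first index $p$ with $Z_p\le\frac14$. For large $\kappa$ we have $Z_p>\frac15$.

Set $n=p+N(Z_p)$ and $c_j=1$ for $p<j<n$. All $Z_j$ with $j<n$ are positive, so Lemma 3.3(b) gives a problem with $d_1\ge\kappa/4$. By (3.7) and the formula for $N$,

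$$\begin{aligned}n-1&=N(Z_1/v)-N(Z_p/v)+N(Z_p)\\&\ge\Gamma(\kappa)+\frac D{2\omega}-\frac{e^D-1}{4\varphi}-O(1)\ \ge\ \Gamma(\kappa)+\frac{D\sqrt\kappa}{10}.\end{aligned}\tag{4.2}$$

Choose $\varepsilon=m_1(\delta_1)$, so that $k_{\rm M}=1$. We have $\|\boldsymbol y_1(0)\|\ge\sqrt\kappa$, and $\Delta^2\le\|\boldsymbol y_1(0)\|^2+3$ by (3.3). Hence

$$\tfrac12\le m_1\le\varepsilon<c_1(\delta_1)=\frac{\rho\Delta}{\|\boldsymbol y_1(0)\|}\le\rho\sqrt{1+3/\kappa}<1 .$$

So $tol$ lies in the stated interval, and GLTR stops neither at step $1$ nor at a step with $c_j\ge1$.

Consider a remaining step $2\le j<n$, where $v\le c_j^2<1$. Then $j\le p$. We bound $\sigma_j$, $E_j$ and $M_j$ in turn.

Put $i_0=\lceil\frac1{10}\sqrt\kappa\ln\kappa\rceil+1$. For $2\le i\le i_0$ we have $c_i^2=\rho^{2i-3}Z_1\ge1$, so $j>i_0$. Also $w_2\ge\tau_2\ge\sqrt\kappa/4$, and $\tau_i=\rho^2$ for $3\le i\le i_0$. Since $\chi\sqrt\kappa\le4$, induction gives $w_i\ge\sqrt\kappa/4$ for $2\le i\le i_0$. By (2.5),

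$$\sigma_j\ge\frac{\ln\kappa}{40},\qquad E_j\ge\frac{N(Z_p)-1}\kappa\ge\frac1{12\sqrt\kappa}.$$

Next, split $\boldsymbol y_j(0)=\boldsymbol y'+\boldsymbol y''$, where $\boldsymbol y'=-(c_0/d_1)\boldsymbol e_1$ is the first CG iterate. Then

$$\|\boldsymbol y''\|^2_{B_j^{-1}}\le\|\boldsymbol y''\|_{B_j}^2=E_1-E_j\le1,\qquad \|\boldsymbol y'\|^2_{B_j^{-1}}=\frac{E_0-E_j}{d_1^2}\le\frac{c_0^2}{d_1^3}+\frac1{d_1^2}\le65 .$$

Thus $M_j\le100$. Lemma 3.1(a) now gives $\delta_j\sigma_j\ge D$, and (3.2) gives $c_j(\delta_j)^2\ge e^{2D}v>1$. Therefore $k_{\rm G}=n$, and (ii) follows from (4.2). □

**Example 3** (the loss from rescaling). Put

$$s=\sqrt\kappa,\qquad \mu=\min\Big\{\frac\kappa2,\frac1{5\,tol}\Big\},\qquad \zeta=\frac{\mu\,tol}2\le\frac1{10},\qquad n=\lceil\kappa\rceil.$$

Then $\mu\zeta\ge\Lambda/50$, so $\mu$ and $\kappa$ are large when $\Lambda$ is. Prescribe

$$c_0=\mu,\quad c_1=1,\quad c_2=\zeta,\quad c_j^2=\tfrac14(s+1)\zeta^2\rho^{2j-4}\quad(j\ge3),$$

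$$d_1=\mu,\quad d_2=2,\quad d_3=s+1,\quad d_j=\tfrac14(s+1)^2\quad(j\ge4).$$

By (2.4),

$$J=\begin{pmatrix}\mu&1&&\\1&2+1/\mu&2\zeta&\\&2\zeta&s+1+2\zeta^2&\beta_3\boldsymbol e_1^T\\&&\beta_3\boldsymbol e_1&S\end{pmatrix},\qquad \beta_3^2=\frac{(s-1)(\kappa-1)}4,$$

where $S$ is tridiagonal Toeplitz with diagonal $(\kappa+1)/2$ and off-diagonal $(\kappa-1)/4$.

*The spectrum.* Both $S-I$ and $\kappa I-S$ are positive definite, and the $(1,1)$ entries of their inverses are less than $4/(\kappa-1)$. Eliminating the last block from $J-I$ or $\kappa I-J$ therefore lowers the third diagonal entry by less than $s-1$.

The two $3\times3$ Schur complements have off-diagonal entries of modulus $1$ and $2\zeta$. Their diagonals are at least $(\mu-1,1,1)$ and $(\kappa/2,\kappa-3,\kappa-2s-1)$, respectively. Both are positive definite, so the spectrum of $J$ lies in $(1,\kappa)$. Problem (4.1) has $\varepsilon=2\zeta$.

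*GLTR stops at step 2.* Direct calculation gives

$$\boldsymbol y_2(0)=\Big(-1-\frac1{2\mu},\ \frac12\Big)^T,\qquad \frac12\le\sigma_2\le1,\qquad M_2\ge\frac18 .$$

Since $E_2\le\zeta^2$, we have $1\le\Delta\le2$. Lemma 3.1(a) gives $\delta_2\le12\zeta^2$, and (3.2) gives $c_2(\delta_2)\le e^{0.24}\zeta<\varepsilon$. As $m_1>\varepsilon$, we conclude that $k_{\rm G}=k_{\rm M}=2$.

*Rescaled MRTR stops much later.* Let $2\le j<n$. Since $(s+1)\chi\ge2$, summing (2.1) gives $m_j^{-2}\le2\zeta^{-2}+2\zeta^{-2}\rho^{4-2j}$. Since $(s+1)\chi\le4$, induction in (2.5) gives $w_i\ge(s+1)/4$ for $i\ge3$. Consequently,

$$m_j\ge\frac\zeta2e^{-\omega j},\qquad \sigma_j\ge\frac12+\frac{j-2}{s+1}\ge\frac{1+\omega j}4 .$$

Suppose that $\widehat r_j\le\varepsilon$. Then (3.4) yields $\mu\zeta^2(1+\omega j)^2e^{-2\omega j}/1024\le2\zeta$, and therefore

$$e^{\omega j}\ge\frac{\sqrt\Lambda\,(1+\omega j)}{320}.$$

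For large $\Lambda$ this implies $1+\omega j\ge\frac14\ln\Lambda$. Substituting back gives

$$2\omega j\ge\ln\Lambda+2\ln\ln\Lambda-2\ln1280 .$$

Since $1/(2\omega)\ge(s-1)/4$ and $2\ln1280<15$, the bound in (iii) holds if $k_{\rm R}<n$. It also holds if $k_{\rm R}=n\ge\kappa$. □

**Remark 2.** The early stop of GLTR in Example 3 is justified by its error. Indeed, $\boldsymbol y_2-\boldsymbol y_2(0)=\delta_2B_2^{-1}\boldsymbol y_2$, so $\|\boldsymbol x_2-\boldsymbol x_{\rm opt}\|\le\delta_2\Delta+\zeta\le3\zeta\Delta$. The loss arises because rescaling multiplies a small defect in the norm of $\widetilde{\boldsymbol x}_k$ by the large factor $\|\boldsymbol g\|/\Delta$.

Theorems 3.2 and 4.1(iii) together give the worst loss at each tolerance $\kappa^{-\alpha}$.

**Corollary 4.1.** *Fix $0<\alpha<2$ and let $tol=\kappa^{-\alpha}$. As $\kappa\to\infty$,*

$$\max_{\mathcal P(\kappa)}\,(k_{\rm R}-k_{\rm G})=\frac{\sqrt\kappa}4\Big(\min\{\alpha,2-\alpha\}\ln\kappa+2\ln\ln\kappa\Big)+O(\sqrt\kappa),$$

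*where the implied constant depends on $\alpha$. The formula with $\alpha=1$ also gives the maximum over all tolerances.*

## 5. Conclusions

In exact arithmetic on $\mathcal P(\kappa)$, the advantage of MRTR over GLTR is an additive number of iterations that stays bounded as the tolerance tends to zero. Its largest value is $\frac{\sqrt\kappa}8(\ln\frac\kappa4+\pi)+O(\ln^2\kappa)$. With rescaling, MRTR can lose asymptotically twice that many iterations.

The constants in Examples 2 and 3 have not been optimized, and those examples require large $\kappa$. They describe the worst case and do not contradict the experiments in [1].

The loss is easy to avoid. MRTR already solves the projected TRS, so it can also test the GLTR residual $\beta_k|\boldsymbol e_k^T\boldsymbol y_k|$ and return whichever of $\boldsymbol x_k$ and $\widehat{\boldsymbol x}_k$ passes first. This stops at step $\min\{k_{\rm G},k_{\rm R}\}$ and needs no further product with $A$.

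## References

1. Y. Zhang, B. Feng, A minimal residual method for large-scale trust-region subproblem, *Electron. Res. Arch.*, **34** (2026), 7565–7582.
2. A. R. Conn, N. I. M. Gould, P. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.
3. N. I. M. Gould, S. Lucidi, M. Roma, P. L. Toint, Solving the trust-region subproblem using the Lanczos method, *SIAM J. Optim.*, **9** (1999), 504–525.
4. L. Zhang, C. Shen, R. Li, On the generalized Lanczos trust-region method, *SIAM J. Optim.*, **27** (2017), 2110–2142.
5. Y. Carmon, J. C. Duchi, Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems, in *Advances in Neural Information Processing Systems 31*, 2018. arXiv:1806.09222.
6. N. I. M. Gould, V. Simoncini, Error estimates for iterative algorithms for minimizing regularized quadratic subproblems, *Optim. Methods Softw.*, **35** (2020), 304–328.
7. Z. Jia, F. Wang, The convergence of the generalized Lanczos trust-region method for the trust-region subproblem, *SIAM J. Optim.*, **31** (2021), 887–914.
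8. B. Feng, G. Wu, On convergence of the generalized Lanczos trust-region method for trust-region subproblems, *Adv. Comput. Math.*, **51** (2025), 4.
9. P. N. Brown, A theoretical comparison of the Arnoldi and GMRES algorithms, *SIAM J. Sci. Stat. Comput.*, **12** (1991), 58–78.
10. J. Cullum, A. Greenbaum, Relations between Galerkin and norm-minimizing iterative methods for solving linear systems, *SIAM J. Matrix Anal. Appl.*, **17** (1996), 223–247.
11. T. Chen, G. Meurant, Near-optimal convergence of the full orthogonalization method, 2024. arXiv:2403.07259.
12. G. Meurant, P. Tichý, On computing quadrature-based bounds for the A-norm of the error in conjugate gradients, *Numer. Algorithms*, **62** (2013), 163–191.
13. G. Meurant, P. Tichý, Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG, *Numer. Algorithms*, **82** (2019), 937–968.
14. M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Natl. Bur. Stand.*, **49** (1952), 409–436.
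15. G. Meurant, On prescribing the convergence behavior of the conjugate gradient algorithm, *Numer. Algorithms*, **84** (2020), 1353–1380.
16. L. Lukšan, C. Matonoha, J. Vlček, On Lagrange multipliers of trust-region subproblems, *BIT Numer. Math.*, **48** (2008), 763–768.
17. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153–175.
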